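# When Block Sampling of Every Table Commutes with a Join (Technical Report)

Claude

*Autonomous unpublished manuscript*

| Symbol | Meaning |
|---|---|
| $k$ | number of sampled tables |
| $V_i$, $V$ | pages of table $R_i$; pages of all sampled tables |
| $\theta_i$ | block sampling rate of $R_i$, with $0<\theta_i<1$ |
| $S$ | set of sampled pages |
| $E$ | units (rows or pages) of the full join result |
| $V(F)$ | input pages used by a set $F$ of units |
| $E[W]$ | units whose input pages all lie in $W$ |
| $\Delta_i$ | bound on the number of units that use one page of $R_i$ |
| $d_i$, $\Delta$ | $\Delta_i-1$; $\max_i\Delta_i$ |
| $\varphi$ | desired sampling rate of the result, with $0<\varphi\le 1$ |
| $\varphi^*$ | largest attainable value of $\varphi$ |

Table 1. Notations

## 1 SUPPORTED QUERIES AND THE COMMUTING RATE

This section poses the question and fixes the model. It then states the answer and compares it with earlier work.

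**Question.** The report [2] says that an operation commutes with block sampling if applying the two in either order gives the same distribution on tables (its Definition 4.4). It proves this for a join in which one input is sampled and the other is read in full (its Proposition 4.7). When several inputs are sampled, commutativity fails, because results that share a page are correlated.

We ask whether discarding some results can restore it. For which rates $\varphi$ is there an operator $\mathrm{Thin}$, with no access to unsampled pages, such that

$$\mathrm{Thin}\big(BS_{\theta_1}(R_1)\bowtie\cdots\bowtie BS_{\theta_k}(R_k)\big)\ \overset{d}{=}\ BS_\varphi(R_1\bowtie\cdots\bowtie R_k)\,?$$

We determine the largest such rate exactly. For two tables whose pages feed at most $\Delta_1,\Delta_2\ge2$ results, and for small sampling rates, it is asymptotic to

$$\frac{\theta_1\theta_2}{\big(\sqrt{\Delta_1-1}+\sqrt{\Delta_2-1}\big)^2}.$$

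**Query Scope.** We allow any select-project-join query under bag semantics, including cyclic joins and arbitrary join predicates. Each sampled table $R_1,\dots,R_k$ occurs once, and any other tables are read in full.

The *lineage* of a result row is the set of $k$ pages, one per sampled table, from which it comes. The *units* to be sampled are either result rows or result pages. A result page, as in [2], consists of all rows with one lineage.

We treat each unit as the set of pages in its lineage, allowing different units to have the same lineage. This gives the *lineage hypergraph* $H=(V,E)$. We assume known *fan-out bounds*: each page of $R_i$ lies in at most $\Delta_i$ units. For a one-to-one join, the page size is such a bound.

Block sampling puts each page of $V_i$ in $S$ independently with probability $\theta_i$. Running the query on the samples returns $E[S]$.

**Error Semantics.** A *thinning operator* is any randomized map that outputs a set of units. Its input consists of the parameters, the table sizes, the fully read tables, and the positions and contents of the sampled pages.

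Its *error* on a database is the total variation distance between the law of its output and the law of $BS_\varphi(E)$, which keeps each unit independently with probability $\varphi$. The law of the output includes the randomness of $S$.

Define the *commuting rate*

$$\varphi^*=\max\Big\{\,t\,y_1\cdots y_k\ :\ t,y_i\in[0,1],\ \ (1-y_i)(1-ty_i)^{d_i}\ge 1-\theta_i\ \text{ for all } i\Big\}.\tag{1}$$

**Theorem 1.1.** *Fix any $k$, any rates $\theta_i$, and any fan-out bounds $\Delta_i\ge1$.*

*(a) If $\varphi\le\varphi^*$, one explicit operator has error $0$ on every supported query and every database obeying the bounds. On $n$ sampled units, its expected time is $O(k\Delta n/\delta)$ when $\varphi\le(1-\delta)\varphi^*$, and $O(k\Delta^2n^2)$ when $\varphi=\varphi^*$.*

*(b) If $\varphi>\varphi^*$, then for every operator and every $\varepsilon>0$, some database obeying the bounds gives error at least $1-\varepsilon$. This holds even for a filtered join on one key that is unique in every table. It holds for result rows, and also for result pages when $k\ge2$.*

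The best worst-case error therefore jumps from $0$ to $1$ at $\varphi^*$. Proposition 4.7 of [2] is the case $k=\Delta_1=1$, where $\varphi^*=\theta_1$. We prove (a) in Section 3 and (b) in Section 4. The next proposition evaluates (1) for small sampling rates.

**Proposition 1.2.** *Let $C=\max_{0\le t\le1}\, t/\prod_i(1+td_i)$. Then*

$$C\prod_i\theta_i\ \le\ \varphi^*\ \le\ C\prod_i\ln\frac1{1-\theta_i}.$$

*With $D=1+\sum_i d_i$, we have $1/(3D)\le C\le 1/D$. Moreover:*

- *If $k=2$ and $d_1,d_2\ge1$, then $C=(\sqrt{d_1}+\sqrt{d_2})^{-2}$.*
- *If $k\ge2$ and every $d_i$ equals $d\ge1$, then $C=(k-1)^{k-1}/(k^kd)$.*

*Proof.* For $t,y\in[0,1]$,

$$1-y(1+td_i)\ \le\ (1-y)(1-ty)^{d_i}\ \le\ \exp\big(-y(1+td_i)\big).$$

For fixed $t$, the largest feasible $y_i$ therefore lies between $\theta_i/(1+td_i)$ and $-\ln(1-\theta_i)/(1+td_i)$. This gives the bounds on $\varphi^*$.

Taking $t=1/D$ gives $C\ge1/(3D)$, and the inequality $\prod_i(1+td_i)\ge1+t(D-1)$ gives $C\le1/D$. In the two special cases, differentiation locates the maximum at $t=(d_1d_2)^{-1/2}$ and at $t=1/((k-1)d)$. □

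For comparison, there is a simple exact scheme. Each sampled page marks its $\Delta_i$ slots independently with probability $1-(1-\theta_i)^{1/\Delta_i}$, conditioned on marking at least one. A unit occupies one slot on each of its pages and is kept if all these slots are marked. This scheme corresponds to $t=1$ in (1). It loses the product of the fan-outs, whereas the optimal operator loses only their sum, up to a constant (Table 2).

| Fan-outs | Slot marking | Optimal |
|---|---|---|
| $(50,50)$ | $1/2500$ | $1/196$ |
| $(1000,10)$ | $1/10000$ | $\approx1/1198$ |
| $(50,50,50)$ | $1/125000$ | $\approx1/331$ |

Table 2. Fraction $\varphi/\prod_i\theta_i$ of the sampled results that is kept, in the limit of small sampling rates.

**Prior Work.** The closest work is by Chaudhuri, Motwani, and Narasayya [4], who study row-level samples of a two-table equi-join. They show that, without frequency bounds, samples of the inputs cannot produce a sample of the join. With frequency bounds, they give necessary conditions on the rates. Section 5 gives a necessary and sufficient condition for Bernoulli sampling in their setting.

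Later work either asks for less than equality in distribution or uses more information.

- The sampling algebra of [14] preserves the first two moments of aggregates, and [8] optimizes their variance.
- PilotDB [18], the system that develops the methods of [2], handles several sampled tables through a central limit theorem.
- The methods of [9] use per-key statistics or indexes.
- The exact independent sampler of [12] first preprocesses the entire input.
- Stochastic domination theorems [11, 17] find independent samples inside dependent ones. Their couplings may depend on the whole dependency graph, which our operator cannot see.

**Borrowed Ideas.** Our analysis adapts the inclusion–exclusion, first-root, and tree arguments that Shearer [16] and Scott and Sokal [15] developed for the Lovász Local Lemma. The weights in Section 2 are the classical unbiased weights for subgraph counts under vertex sampling [5].

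As all $\theta_i\to0$ with $\varphi/\prod_i\theta_i$ fixed, our polynomial $Z$ tends to a matching polynomial and our output law tends to Shearer's measure. The two-table constant $C$ is then the familiar bound on matching roots [6, 7].

The operator is a Bernoulli factory [10]. Its recursion is in the spirit of Anand and Jerrum [1] and of the branching process of Moser and Tardos [13]. Section 4.2 uses Blackwell's separation argument [3].

## 2 PRELIMINARIES OF THINNING

This section identifies the distribution that an exact operator should output. We first define a family of polynomials, and then reduce the existence of that distribution to the location of one root.

**Notation.** Fix $H=(V,E)$. For $v\in V_i$, write $\theta_v=\theta_i$ and $d_v=d_i$. For $W\subseteq V$, write $\theta_W=\prod_{v\in W}\theta_v$. We use $+$ and $-$ for adding and removing one element of a set. For $U\subseteq E$ and $A,W\subseteq V$, define

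$$Z(U,A)=\sum_{F\subseteq U}\frac{(-\varphi)^{|F|}}{\theta_{V(F)\setminus A}},\qquad M(W;U,A)=\frac{Z(U,A\cup W)}{\theta_{W\setminus A}\,Z(U,A)}.$$

The polynomial $Z$ factors over the connected components of $U$. We use $M$ only where the values of $Z$ involved are positive. For $W=\{w_1,\dots,w_r\}$, telescoping gives

$$M(W;U,A)=\prod_{l=1}^r M\big(w_l;\,U,\,A\cup\{w_1,\dots,w_{l-1}\}\big).\tag{2}$$

Given $U$ and a page $v$, we list the units of $U$ that contain $v$ as $f_1,\dots,f_s$, and put $U_j=U\setminus\{f_1,\dots,f_j\}$.

**Lemma 2.1.** *For $f\in E\setminus U$ and $v\notin A$,*

$$Z(U+f,A)=Z(U,A)-\varphi\,Z(U,A\cup f)/\theta_{f\setminus A},\tag{3}$$

$$Z(U,A+v)=\theta_vZ(U,A)+(1-\theta_v)Z(U_s,A).\tag{4}$$

*If $Z(U',A')>0$ for all $U'\subseteq U$ and all $A'$, then*

$$Z(U+f,A)/Z(U,A)=1-\varphi M(f;U,A),\tag{5}$$

$$\Big(1-\frac1{M(v;U,A)}\Big)\prod_{j=1}^s\Big(1-\varphi M(f_j-v;\,U_j,\,A+v)\Big)=1-\theta_v.\tag{6}$$

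*In that case, every factor of the product lies in $(0,1]$, so $M(v;U,A)\ge1/\theta_v$.*

*Proof.* For (3), split the sum according to whether $f\in F$. For (4), adding $v$ to $A$ multiplies the terms with $v\in V(F)$ by $\theta_v$. It leaves the other terms unchanged, and these sum to $Z(U_s,A)$. Equation (5) restates (3).

By (5), the $j$-th factor in (6) equals $Z(U_{j-1},A+v)/Z(U_j,A+v)$, which lies in $(0,1]$. No unit of $U_s$ contains $v$, so the product equals $Z(U,A+v)/Z(U_s,A)$. Dividing (4) by $Z(U,A+v)$ now gives (6). □

For $B\subseteq U\subseteq E$, define

$$\nu_U(B)=\frac{\varphi^{|B|}}{\theta_{V(B)}}\,Z\big(U\setminus B,V(B)\big)=\sum_{B\subseteq F\subseteq U}(-1)^{|F\setminus B|}\frac{\varphi^{|F|}}{\theta_{V(F)}},$$

and set $\nu_U(B)=0$ for $B\not\subseteq U$. Möbius inversion gives

$$\sum_{B\supseteq F}\nu_U(B)=\frac{\varphi^{|F|}}{\theta_{V(F)}}\qquad\text{for }F\subseteq U.\tag{7}$$

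Thus $\nu_U$ has total mass one, although some of its values may be negative.

A *kernel* for $H$ assigns to each $T\subseteq V$ a probability distribution $K_T$ on subsets of $E$. It is *exact* if, for every $W\subseteq V$, drawing $S$ and then drawing from $K_{S\cap W}$ produces $BS_\varphi(E[W])$. Here $W$ represents the pages actually present in the database.

**Lemma 2.2.** *A kernel is exact if and only if $K_T=\nu_{E[T]}$ for every $T$.*

*Proof.* Fix $W$, and average the signed measure $\nu_{E[S\cap W]}$ over $S$. By (7), the mass of the sets containing $F$ is

$$\mathbb P\big[V(F)\subseteq S\cap W\big]\,\frac{\varphi^{|F|}}{\theta_{V(F)}}=\varphi^{|F|}\,\mathbf 1\big[F\subseteq E[W]\big].$$

These masses determine a signed measure, and they agree with those of $BS_\varphi(E[W])$. So the measures $\nu_{E[T]}$ solve the linear equations that define exactness.

The solution is unique. The equation for $W$ contains $K_W$ with coefficient $\theta_W>0$, and otherwise involves only $K_T$ with $T\subsetneq W$. □

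Let $\rho(H)$ be the smallest positive root of the polynomial $\varphi\mapsto Z(E,\emptyset)$, or $\infty$ if there is none.

**Proposition 2.3.** *If $\varphi<\rho(H)$, then every $Z(U,A)$ is positive. Moreover, $H$ has an exact kernel if and only if $\varphi\le\rho(H)$.*

*Proof.* All the polynomials $Z(U,A)$ equal $1$ at $\varphi=0$. Consider the first positive value of $\varphi$ at which one of them vanishes, if there is one. At that value, all of them are nonnegative.

By (3), $Z$ is then nonincreasing in $U$. Using this in (4) shows that $Z$ is nondecreasing in $A$. Hence $Z(E,\emptyset)$ is the smallest of these numbers, and it vanishes too. This proves the first claim.

For $\varphi\le\rho(H)$, every $\nu_U$ is therefore nonnegative, and Lemma 2.2 gives an exact kernel.

Conversely, if there is an exact kernel at rate $\varphi$, then $\nu_E$ is a probability distribution. By (7), the value of $Z(E,\emptyset)$ at any rate $\varphi'\in(0,\varphi)$ is

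$$\mathbb E_{B\sim\nu_E}\big[(1-\varphi'/\varphi)^{|B|}\big]>0.$$

Hence $\rho(H)\ge\varphi$. □

## 3 EXACT THINNING WITH RECURSIVE COIN FLIPS

This section proves Theorem 1.1(a). We describe the operator, compute its output distribution, and bound its cost.

### 3.1 The Operator

**Intuition.** We want to draw from $\nu_{E[S]}$ one unit at a time. Suppose that $U$ is the set of units discarded so far, and that $A$ is the set of pages used by the kept units. The next unit $e$ should be kept with probability $\varphi M(e;U,A)$, which is a ratio of exponentially long alternating sums. We never evaluate this ratio. Equation (6) expresses it through nested geometric series, and each series can be simulated by a loop of coin flips.

**Notation.** Fix a maximizer $(t,y_1,\dots,y_k)$ of (1). Since $\varphi^*>0$, we have $t>0$ and $0<y_i\le\theta_i<1$. Every constraint is tight, because otherwise $y_i$ could be increased:

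$$(1-y_i)(1-ty_i)^{d_i}=1-\theta_i.\tag{8}$$

Define $y_v$ and $y_W$ in the same way as $\theta_v$ and $\theta_W$. Put $\kappa=\varphi/\varphi^*\le1$, so that $\varphi=\kappa t\,y_e$ for every unit $e$. In Figure 1, `coin(q)` is a fresh random bit that is true with probability $q$.

```
THIN(E[S]):
    B, U, A ← ∅
    for each unit e in E[S]:
        if coin(t) and UNIT(e, U, A):   B ← B + e;  A ← A ∪ e
        else:                           U ← U + e
    return B

UNIT({w_1, ..., w_r}, U, A):
    if not coin(κ): return false
    for l = 1, ..., r:
        if not PAGE(w_l, U, A ∪ {w_1, ..., w_(l-1)}): return false
    return true

PAGE(v, U, A):
    if v ∈ A: return coin(y_v)
    let f_1, ..., f_s be the units of U that contain v
    repeat forever:                            // one round
        if coin(y_v): return true
        for j = 1, ..., d_v:                   // one slot
            while coin(t · y_v):
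                if j > s: return false
                if not UNIT(f_j − v, U_j, A + v): return false
```

Fig. 1. The optimal thinning operator. It uses only the lineages of the sampled units.

Each passage from `PAGE` to `UNIT` shrinks $U$, so the recursion has finite depth. Since $y_v>0$ and $ty_v<1$, every loop ends almost surely. The operator therefore halts almost surely, including when $\kappa=1$.

### 3.2 Output Distribution

**Lemma 3.1.** *Suppose that $H$ obeys the fan-out bounds and that $\kappa<1$. The following hold for all $U\subseteq E$ and $A\subseteq V$.*

1. *$Z(U,A)>0$.*
2. *If $v$ lies in at most $d_v$ units of $U$, then* `PAGE`$(v,U,A)$ *returns true with probability $y_vM(v;U,A)$.*
3. *If $f\in E\setminus U$ and $W\subseteq f$, then* `UNIT`$(W,U,A)$ *returns true with probability $\kappa\,y_WM(W;U,A)$.*

*Proof.* We use induction on $|U|$. At each step we prove the three claims in order, for all $A$.

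*Claim 1.* We have $Z(\emptyset,A)=1$. Otherwise, write $U=U'+f$. By Claim 3 for $U'$, the number $\varphi M(f;U',A)$ is $t$ times the success probability of a call to `UNIT`. It is therefore at most $\kappa<1$, and (5) gives $Z(U,A)>0$.

*Claim 2.* If $v\in A$, then $M(v;U,A)=1$ and the claim is immediate. Suppose that $v\notin A$. For $j\le s$, let $\pi_j$ be the success probability of the call made in slot $j$. For $s<j\le d_v$, let $\pi_j=0$. Claim 3 for $U_j$ gives

$$ty_v\pi_j=\varphi M(f_j-v;\,U_j,\,A+v)\qquad(j\le s).$$

Once entered, slot $j$ finishes without returning false with probability

$$\sum_{l\ge0}(ty_v\pi_j)^l(1-ty_v)=\frac{1-ty_v}{1-ty_v\pi_j}.$$

By (8) and (6), a whole round finishes without returning with probability

$$\frac{(1-y_v)(1-ty_v)^{d_v}}{\prod_{j\le s}(1-ty_v\pi_j)}=1-\frac1{M(v;U,A)}.$$

Each round returns true with probability $y_v$. Summing the geometric series over rounds gives $y_vM(v;U,A)$.

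*Claim 3.* Since $f\notin U$, each page $w\in f$ lies in at most $d_w$ units of $U$. Apply Claim 2 to each call, and multiply the probabilities using (2). □

**Theorem 3.2.** *For $\varphi\le\varphi^*$, the operator in Figure 1 has error $0$.*

*Proof.* Condition on $S$, and first suppose that $\kappa<1$. By Lemma 3.1, the main loop keeps $e$ with probability $\varphi M(e;U,A)$, where $A=V(B)$.

We claim that, at every stage, each partition of the processed units into a kept set $B$ and a discarded set $U$ has probability

$$\frac{\varphi^{|B|}}{\theta_{V(B)}}\,Z\big(U,V(B)\big).$$

This holds at the start. Keeping a unit preserves the formula by the definition of $M$, and discarding a unit preserves it by (5). The final conditional law is therefore $\nu_{E[S]}$.

For $\kappa=1$, implement each `coin(κ)` by comparing a uniform variable on $[0,1)$ with $\kappa$. The run with $\kappa=1$ almost surely uses finitely many coins, so it agrees with the runs for all $\kappa$ sufficiently close to $1$. Since $\nu_{E[S]}$ is continuous in $\varphi$, the conditional law is again $\nu_{E[S]}$.

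Lemma 2.2 with $W=V$ now shows that the unconditional law is that of $BS_\varphi(E)$. □

### 3.3 Cost

We count real arithmetic operations and coin flips at unit cost. The constants $t$ and $y_i$ do not depend on the data and are computed beforehand.

**Proposition 3.3.** *Let $n=|E[S]|$. The expected number of calls to* `UNIT` *is at most $\Delta n^2$. If $\kappa\le1-\delta$, it is also at most $n/\delta$.*

*Proof.* A false answer propagates directly to the main loop. If $\kappa\le1-\delta$, every call returns false at its first coin with probability at least $\delta$. Each iteration of the main loop then makes at most $1/\delta$ calls in expectation.

For the general bound, ignore all early false returns. A call to `PAGE` on table $i$ then makes, in expectation, at most

$$a_i=\frac{1-y_i}{y_i}\cdot d_i\cdot\frac{ty_i}{1-ty_i}=\frac{d_i\,t(1-y_i)}{1-ty_i}\le d_i$$

direct calls to `UNIT`. Put $u_i=a_i/(1+a_i)$.

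Regard (8) as defining $y_i$ as a function of $t$. Implicit differentiation gives $\mathrm d\ln y_i/\mathrm d\ln t=-u_i$. Our choice of $t$ maximizes $t\prod_iy_i(t)$ on $(0,1]$, so the left derivative there is nonnegative. This means that $\sum_iu_i\le1$.

Give weight $1-u_i=1/(1+a_i)\ge1/\Delta$ to each `UNIT` call issued by a page of table $i$. Such a call invokes `PAGE` at most once on every other table. The `UNIT` calls directly below it therefore have expected total weight at most

$$\sum_{j\ne i}a_j(1-u_j)=\sum_{j\ne i}u_j\le1-u_i.$$

The calls directly below a top-level call have expected total weight at most $\sum_ju_j\le1$. So every generation has expected weight at most $1$, and hence expected size at most $\Delta$. There are at most $n-1$ generations below each of the at most $n$ top-level calls. □

Between two recursive calls, `PAGE` flips coins until one is true. Which of its $d_v+1$ kinds of coin is the first to be true has an explicit distribution, given by a geometric series. This outcome can be drawn in $O(\Delta)$ time. We store $U$ and $A$ as flags and restore them on return. The work per `UNIT` call is then $O(k\Delta)$, which completes the proof of Theorem 1.1(a).

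**Aggregate and Group Errors.** With rows as units, every guarantee that is valid for a row-level Bernoulli sample holds unchanged for the output, for every page layout obeying the bounds. For example, different groups are missed independently, and a group of more than $g$ rows is missed with probability at most $(1-\varphi)^g$.

Thinning does not reduce the variance of the usual `SUM` estimator. By (7), the estimator before thinning is the conditional expectation, given $S$, of the estimator after thinning. The benefit of thinning is an exactly known joint distribution, which applies to nonlinear statistics as well.

## 4 FAILURE OF THINNING ABOVE THE COMMUTING RATE

This section proves Theorem 1.1(b). We first find a layout that has no exact kernel. We then turn it into databases on which any given operator has error close to one.

### 4.1 Tree-Shaped Layouts

Call $H$ *acyclic* if its page–unit incidence graph is a forest.

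**Lemma 4.1.** *If $\varphi>\varphi^*$, then some acyclic $H$ obeying the fan-out bounds has $\rho(H)<\varphi$.*

*Proof.* Suppose not, and work at a rate $\varphi'\in(\varphi^*,\varphi)$. By Proposition 2.3, all values of $Z$ are positive on every acyclic hypergraph obeying the bounds.

An *$i$-branch* is such a hypergraph $G$, together with a root page $v$ of table $i$ that lies in at most $d_i$ units. Its *value* is $M(v;E(G),\emptyset)$. Let $\mu_i$ be the supremum of the values of all $i$-branches. A single page has value $1/\theta_i$, so $\mu_i>1$.

Take disjoint branches, one for each table, with values $x_1,\dots,x_k$. Join their roots by one new unit. The result is acyclic and obeys the bounds. Since $Z$ factors over components, (5) gives $\varphi'x_1\cdots x_k<1$. Hence every $\mu_i$ is finite, and

$$t:=\varphi'\mu_1\cdots\mu_k\le1.$$

Next, take a new page $v$ of table $i$ and place it in $d_i$ new units. Complete each unit with the roots of fresh copies of the chosen $l$-branches, for $l\ne i$. This gives an $i$-branch, whose value $x$ is at most $\mu_i$. By (6) and factorization,

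$$1-\theta_i=\Big(1-\frac1x\Big)\Big(1-\varphi'\prod_{l\ne i}x_l\Big)^{d_i}\le\Big(1-\frac1{\mu_i}\Big)\Big(1-\varphi'\prod_{l\ne i}x_l\Big)^{d_i}.$$

Let each $x_l$ tend to $\mu_l$, and put $y_i=1/\mu_i$. We obtain $(1-y_i)(1-ty_i)^{d_i}\ge1-\theta_i$ for every $i$. Thus $(t,y_1,\dots,y_k)$ is feasible in (1), so $\varphi'=ty_1\cdots y_k\le\varphi^*$. This is a contradiction. □

### 4.2 From Kernels to Arbitrary Operators

**Scenario.** An operator sees more than a kernel does. It knows page positions and table sizes, and it sees sampled pages that join with nothing. We make this information useless by hiding the relevant pages in large tables.

Let $\mathcal D$ be a database for a join on one common key, with rows carrying distinct identifiers. A *filler row* contributes to no result, because its key is unmatched or the filter rejects it. A *padding* of $\mathcal D$ is formed in three steps:

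1. Take $L$ copies of $\mathcal D$ with disjoint keys and identifiers, and retain a set $W_l$ of pages from copy $l$.
2. Put the retained pages at distinct positions in tables of $N$ pages each.
3. Fill every other position with a page of filler rows whose content depends only on the table and the position.

Padding does not increase fan-outs. We give the filler rows fresh keys, so it does not increase key frequencies either.

**Lemma 4.2.** *Let $H$ be the lineage hypergraph of $\mathcal D$, and suppose that $\varphi>\rho(H)$. For every operator and every $\varepsilon>0$, some padding of $\mathcal D$ gives error at least $1-\varepsilon$.*

*Proof.* **One copy.** Each kernel determines a family of output laws indexed by $W\subseteq V$. These families form a compact convex set. By Proposition 2.3, this set does not contain the family of laws of $BS_\varphi(E[W])$.

Let $W$ be a uniformly random subset of $V$, and put $T=S\cap W$. A separating hyperplane gives a function $b(W,B)$ such that

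$$\alpha:=\mathbb E\,b\big(W,BS_\varphi(E[W])\big)\ >\ \beta:=\max_K\ \mathbb E_{B\sim K_T}\,b(W,B).$$

The maximum can be taken separately for each $T$. Hence $\beta=\mathbb E\,h(T)$, where $h(T)=\max_B\mathbb E[b(W,B)\mid T]$.

**Many copies.** Take independent copies $(W_l,T_l)$ for $l=1,\dots,L$. For sets of units $B_1,\dots,B_L$, consider the event

$$\mathcal E=\Big\{\frac1L\sum_{l=1}^L b(W_l,B_l)>\frac{\alpha+\beta}2\Big\}.$$

If the $B_l$ are independent samples $BS_\varphi(E[W_l])$, Chebyshev's inequality gives $\mathbb P[\mathcal E]=1-O(1/L)$.

Suppose instead that $(B_l)_l$ is any randomized function of $(T_l)_l$. Conditional on all the $T_l$ and $B_l$, the $W_l$ are independent, and $b(W_l,B_l)$ has conditional mean at most $h(T_l)$. Apply Chebyshev's inequality once conditionally, and once to the average of the $h(T_l)$. This gives $\mathbb P[\mathcal E]=O(1/L)$, uniformly over all such functions.

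**Hiding the pages.** Fix $L$, and form the padding from the $W_l$ using uniformly random positions. Condition on all the $W_l$ and $T_l$. Suppose that table $i$ has $w_i$ retained pages, of which $\tau_i$ are sampled.

The number of sampled positions in table $i$ is distributed as $\tau_i+\mathrm{Bin}(N-w_i,\theta_i)$. Given this number, the set of sampled positions is uniform, and the $\tau_i$ sampled retained pages occupy uniformly random positions within it. These choices are independent across tables.

Replace the binomial variable by $\mathrm{Bin}(N-L|V_i|,\theta_i)$. Since $w_i\le L|V_i|$ is bounded, this changes the law by $o(1)$ in total variation as $N\to\infty$. After the replacement, the operator's entire input is a randomized function of $(T_l)_l$ alone.

Let $B_l$ be the set of output units that belong to copy $l$. The event $\mathcal E$ has probability at most $O(1/L)+o(1)$ under the operator, and $1-O(1/L)$ under the target law. The operator's error, averaged over the random padding, is at least the difference of these probabilities. Choose $L$ large, and then $N$ large. □

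*Proof of Theorem 1.1(b).* Take $H$ from Lemma 4.1, and give each unit its own key value. On each page of table $i$, store one row for every unit containing that page, and add filler rows to reach $\Delta_i$ rows. Keys are unique in each table, and the join has lineage hypergraph $H$. Now apply Lemma 4.2.

For $k\ge2$, acyclicity implies that no two units have the same lineage. Result rows and result pages therefore coincide on these databases. □

These hard databases can be very large. The theorem does not determine the best rate when both the table size and a positive error tolerance are fixed.

## 5 ROW-LEVEL SAMPLING OF EQUI-JOINS

This section treats the setting of [4]. Each page holds one row, two tables are joined on one key, and each key value occurs at most $m_i$ times in $R_i$. The fan-out bounds are $\Delta_1=m_2$ and $\Delta_2=m_1$.

Every component of the lineage graph is now complete bipartite, so most of the trees of Section 4.1 cannot occur. We first give the exact threshold for this smaller class of databases. We then show that Figure 1 nearly attains it.

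**Theorem 5.1.** *Let $\rho$ be the smallest positive root in $\varphi$ of*

$$\sum_{a=0}^{m_1}\binom{m_1}{a}\theta_1^{-a}\big(1-\theta_1^{-1}\big)^{m_1-a}\Big(1-\frac{1-(1-\varphi)^a}{\theta_2}\Big)^{m_2}.\tag{9}$$

*If $\varphi\le\rho$, some operator has error $0$ on all such databases. If $\varphi>\rho$, every operator has error arbitrarily close to $1$ on some of them.*

*Proof.* Let $H$ be the complete bipartite graph with $m_1$ and $m_2$ vertices. Expanding $(1-\varphi)^{|E[T]|}$ over the subsets of $E[T]$ verifies that

$$Z(E,\emptyset)=\sum_{T\subseteq V}\theta_T^{-1}\,(1-\varphi)^{|E[T]|}\prod_{v\notin T}(1-\theta_v^{-1}).$$

Grouping the terms by $a=|T\cap V_1|$ gives (9). Hence $\rho=\rho(H)$.

For $\varphi\le\rho$, apply the exact kernel of Proposition 2.3 independently to the sampled rows of each key. By Lemma 2.2, this kernel depends only on the sampled rows. For $\varphi>\rho$, apply Lemma 4.2 to a database with one key of frequencies $m_1$ and $m_2$. □

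**Theorem 5.2.** *Let $m_-=\min(m_1,m_2)$ and $m_+=\max(m_1,m_2)$. For every integer $1\le L<m_-$,*

$$\varphi^*\le\rho\le\frac{(4m_+)^{1/L}}{1-L/m_-}\,\varphi^*.$$

*In particular, $\rho/\varphi^*\to1$ when $m_-\to\infty$ and $\ln m_+=o(m_-)$, uniformly in $\theta_1$ and $\theta_2$.*

*Proof.* The lower bound follows from Claim 1 of Lemma 3.1. For the upper bound, we may assume that $\rho>\varphi^*$. Fix $\varphi\in[\varphi^*,\rho)$, and let $H$ be as in the previous proof. All values of $Z$ are positive.

Say that $(v,U,A)$ has *level $\ell$* if there is a set $X\supseteq A$ of at most $\ell$ pages such that $v\notin X$ and $U$ contains every unit disjoint from $X$. Let $\mu_i(\ell)$ be the minimum of $M(v;U,A)$ over the level-$\ell$ triples with $v\in V_i$. This quantity is nonincreasing in $\ell$, and it is at least $1/\theta_i$ by Lemma 2.1.

For a unit $f=\{v,w\}$, equations (5) and (2) give

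$$\varphi\,M(v;E-f,\emptyset)\,M(w;E-f,\{v\})<1.$$

Both triples have level $1$, with $X=\{w\}$ and $X=\{v\}$ respectively. So for $\ell\ge1$, the product $\mu_1(\ell)\mu_2(\ell)$ lies between $1/(\theta_1\theta_2)$ and $1/\varphi$. By Proposition 1.2, the ratio of these endpoints is at most $4m_+$.

Put $\gamma=(4m_+)^{1/L}$. For some $\ell\in\{1,\dots,L\}$, the product drops by a factor of at most $\gamma$ from $\ell$ to $\ell+1$. Writing $\mu_i=\mu_i(\ell)$, we get $\mu_i(\ell+1)\ge\mu_i/\gamma$ for $i=1,2$.

Apply (6) to a triple $(v,U,A)$ that attains $\mu_1$, with its set $X$. At least $\Delta_1-\ell$ of the units $f_j=\{v,w\}$ have $w\notin X$. For each of them, the set $X+v$ shows that $(w,U_j,A+v)$ has level $\ell+1$. The remaining factors in (6) are at most one, so

$$(1-1/\mu_1)\,(1-\varphi\mu_2/\gamma)^{\Delta_1-\ell}\ge1-\theta_1.$$

Put $c=1-L/m_-$. We have $\Delta_1-\ell\ge cd_1$, and $(1-x)^c\le1-cx$ for $x\in[0,1]$. Therefore

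$$(1-1/\mu_1)\,(1-c\varphi\mu_2/\gamma)^{d_1}\ge1-\theta_1.$$

The same inequality holds with the tables exchanged. Thus $y_i=1/\mu_i$ and $t=c\varphi\mu_1\mu_2/\gamma\le1$ are feasible in (1), which gives $c\varphi/\gamma\le\varphi^*$. Let $\varphi$ increase to $\rho$.

For the last claim, take $L=\lceil\sqrt{m_-\ln(4m_+)}\,\rceil$. □

The necessary conditions in [4] limit $\varphi$ to the order of $\min(\theta_1\theta_2,\ \theta_1/m_2,\ \theta_2/m_1)$. With equal parameters and $1/m\ll\theta\ll1$, they leave open rates up to the order of $\theta/m$. Theorems 5.1 and 5.2, with Proposition 1.2, show that the threshold is $(1+o(1))\,\theta^2/(4m)$.
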